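# Minimax Estimation of Smooth Pricing Kernels without a Model for the Physical Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a pricing kernel can be estimated from realized returns and noisy call prices when the conditional distribution of returns is unknown, need not have a density, and changes arbitrarily over time. On the strike range, the kernel is assumed to be bounded away from zero and infinity and to equal, up to a date-specific factor, a fixed function of Hölder smoothness $s$. Quote errors are conditionally centered and sub-Gaussian. The loss is the squared error of log marginal rates of substitution on an inner part of the strike range, weighted by the physical distribution. We obtain the nonasymptotic minimax rate for every $s\ne5/2$, and up to a logarithm for $s=5/2$. Time variation does not change the rate. With $T$ dates, each supplying one return and one quote at a uniformly drawn strike, it is $T^{-\min\{2s/(2s+5),\,1/2\}}$. The transition at $s=5/2$ is caused by rare states and disappears when the physical densities are bounded below. Our estimator maximizes the penalized realized utility of an option portfolio. Given bounds on the kernel and the noise, it adapts to $s$. We also treat kernels that depend on observed state variables.

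**Key words:** Empirical Pricing Kernel; Minimax Rate; Inverse Problem; Incidental Parameters; Adaptive Estimation

**JEL classification:** C14, C58, G12, G13

## 1 Introduction

The pricing kernel is the density of the risk-neutral distribution $Q$ with respect to the physical distribution $P$. Its shape describes how the market values wealth across states. Aït-Sahalia and Lo (2000) and Jackwerth (2000) estimated it by dividing an option-implied density by a historical one. Rosenberg and Engle (2002) used a GARCH model for the physical distribution, and Härdle et al. (2015) derived uniform confidence bands for a ratio of smooth density estimates. Belomestny et al. (2014) proposed to estimate the ratio in one step, by reweighting $n$ independent historical observations to fit $m$ noisy call prices under a Kullback-Leibler penalty. Their error bound concerns the fitted call price function and leaves open how well the kernel itself can be estimated.

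The physical distribution is the main obstacle. Prices at date $t$ reflect a conditional distribution $P_t$, which depends on information that the statistician lacks and from which one return is ever drawn. Even if $dQ_t/dP_t=\kappa_tK$ for a fixed function $K$, the ratio of time-averaged densities is $K\sum_t\kappa_tp_t/\sum_tp_t$, which need not have the shape of $K$. Linn et al. (2018) attributed non-monotone estimates to this mismatch of information and estimated $K$ directly from a sequence of risk-neutral densities and returns. Dalderop and Linton (2024) proposed a local estimator based on inverse density weighting, derived its asymptotic bias and variance, and allowed for conditioning variables. These are the closest predecessors of our work. Both need a risk-neutral density for each date, and hence a rich cross-section of prices.

Moment conditions avoid densities; see Shiraya et al. (2026) for parametric kernels fitted to option returns and Escanciano et al. (2021) for nonparametric Euler equations. Lim and Zhang (2026) found minimax rates for recovering a single risk-neutral law from noisy basket quotes. We know of no minimax result for the kernel when the $P_t$ are unrestricted.

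In this paper we prove such a result. There are $T$ dates with $n$ returns each. The kernel has smoothness $s$ as a function of the return and of $d\ge0$ observed state variables. Calls are quoted with noise level $\sigma$ at strikes at most $\delta$ apart, and $\tau^2=\sigma^2\delta/T$. For bounded kernels, sub-Gaussian errors and the loss (2.2), the minimax risk has the order

$$\rho(s)\stackrel{\rm def}{=}\min\Big\{1,\ (nT)^{-\frac{2s}{2s+1+d}}+\tau^{\frac{4s}{2s+5+d}}+\tau+\delta^{2\min(s,2)}\Big\}.\tag{1.1}$$

The lower bound requires $d=0$ or $n=1$, and at the single value $s=(5+d)/2$ our two bounds differ by a logarithm. With $m$ uniformly drawn strikes per date and $\sigma\ge1$, the same formula holds with $\tau^2=\sigma^2/(mT)$ and $\delta=0$.

For $d=0$ there are three consequences.

1. The lower bound is attained with constant $P_t$, so arbitrary dynamics cost nothing in the rate.
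2. One quote per date at a random strike suffices for consistency, although no individual $P_t$ or $Q_t$ can then be estimated.
3. The term $\tau$ dominates the second term once $s>5/2$. It has no counterpart in the classical rate for a second derivative (Stone, 1982). It comes from states of small probability, and it disappears when the $P_t$ have densities bounded below.

The estimator rests on the Cauchy-Schwarz inequality $\int w\,dQ\int w^{-1}dP\ge(\int\sqrt{dP\,dQ})^2$, with equality for $w\propto(dQ/dP)^{-1/2}$. The left side is bilinear in $(P,Q)$, so one return and one noisy quote can estimate it without bias. This variational formula is classical (Alberti, 1983), and the product is the ranking loss of Freund et al. (2003). Bilinearity is also what makes the estimator of Mantel and Haenszel (1959) consistent with many small strata (Breslow, 1981). Variational estimation of a density ratio from two direct samples was studied by Nguyen et al. (2010). Upper bounds of the order of the noise level for a squared error are familiar in entropy regularization (Eggermont, 1993). We also use static replication (Carr and Madan, 2001) and penalized model selection (Barron et al., 1999).

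Section 2 sets up the model and the estimator. Section 3 contains the theorems and their proofs, Section 4 the lemmas on which they rely, and Section 5 concluding remarks.

## 2 Problem formulation

Prices are in forward terms, and returns are rescaled so that the strike range is $[0,1]$. Let $(\mathcal F_t)$ be a filtration, which may contain unobserved information. For $t=1,\dots,T$, the probability measures $P_t,Q_t$ on $\mathbb R$ and the state vector $\xi_t\in[0,1]^d$ are $\mathcal F_{t-1}$-measurable. The state may include a volatility index or calendar time $t/T$. We observe $\xi_t$, returns $X_{t1},\dots,X_{tn}$, strikes $Z_{ti}$ and quotes

$$Y_{ti}=f_t(Z_{ti})+\varepsilon_{ti},\qquad f_t(z)\stackrel{\rm def}{=}\int(x-z)_+\,dQ_t(x),\tag{2.1}$$

all $\mathcal F_t$-measurable. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the returns of date $t$. Fix $B\ge2$ and assume:

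**(A1)** On $[0,1]$ we have $dQ_t=K_t\,dP_t$ with $B^{-1}\le K_t\le B$. Moreover $f_t(0)\le B$.

**(A2)** Given $\mathcal F_{t-1}$, the returns of date $t$ are i.i.d. with law $P_t$.

**(A3)** Given $\mathcal G_t$ and the strikes of date $t$, the error vector satisfies $\mathrm E\exp(a^\top\varepsilon_t)\le\exp(\sigma^2|a|^2/2)$ for all $a$, where $\sigma>0$.

The errors may thus be heteroskedastic and correlated across strikes. We consider two designs.

**(G)** The strikes form an $\mathcal F_{t-1}$-measurable grid $0=Z_{t0}<\dots<Z_{tm_t}=1$ of mesh at most $\delta\le1/8$. We put $\tau^2=\sigma^2\delta/T$.

**(R)** Given $\mathcal G_t$, there are $m\ge1$ i.i.d. uniform strikes on $[0,1]$, and $\sigma\ge1$. We put $\tau^2=\sigma^2/(mT)$ and $\delta=0$.

The case $T=1$, $d=0$ is the observation scheme of Belomestny et al. (2014). The case $n=1$ is a panel with one return per date.

Put $D=d+1$ and $s_0=2+D/2=(5+d)/2$. Let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^D$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order. Fix $L\ge2$. The class $\mathcal P(s)$ consists of all models satisfying (A1)–(A3), under the design considered, in which

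$$K_t=\kappa_tK(\cdot,\xi_t)\ \text{ on }[0,1],\qquad B^{-1}\le K\le B,\qquad\|K\|_s\le L,$$

for a deterministic $K$ and unknown $\mathcal F_{t-1}$-measurable factors $\kappa_t>0$. Nothing else is assumed about the $P_t$.

Write $\nabla g(x,y)=g(y)-g(x)$ and $I=[1/4,3/4]$. An estimator is a sequence $\tilde K=(\tilde K_t)_{t\le T}$ of positive functions computed from all the data. Its loss is

$$\mathcal L(\tilde K)\stackrel{\rm def}{=}\frac1T\sum_{t=1}^T\iint_{I\times I}\Big(\nabla\log\frac{\tilde K_t}{K_t}\Big)^2dP_t\,dP_t.\tag{2.2}$$

This is the mean squared error of the log marginal rate of substitution between two states. Suppose that $P_t$ and $Q_t$ live on $I$ and $\log\tilde K_t$ is bounded. Then the $t$-th term is comparable to $\mathrm{KL}(Q_t\|\tilde Q_t)$, where $d\tilde Q_t\propto\tilde K_t\,dP_t$. If $P_t$ has a density bounded below, that term dominates a multiple of $\min_{a\in\mathbb R}\int_I(\log\tilde K_t-\log K_t-a)^2dx$.

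We fix an arbitrary upper limit $\bar s$ for the smoothness. Constants $c,C>0$ may change from line to line and may depend on $B,L,d,\bar s$. In Theorems 3.2 and 3.3 they may also depend on $s$. They never depend on $n,T,m,\sigma,\delta$ or the distributions.

### 2.1 Construction of the estimator

Fix $\chi=\chi_0^2$, where $\chi_0\in C^\infty(\mathbb R)$ has support in $(0,1)$, takes values in $[0,1]$ and equals one on $[1/8,7/8]$. To $w\in C^2([0,1]^D)$ we attach the payoff $\varphi=\chi\,w(\cdot,\xi_t)$ at date $t$.

Under (G), let $\Pi_t$ be linear interpolation at the strikes, extended by zero outside $[0,1]$. Let $\Lambda_{ti}$ be the hat functions of the grid. Integration by parts gives $\Pi_t\varphi(x)=\sum_ia_{ti}(x-Z_{ti})_+$ with $a_{ti}=\int_0^1\varphi''\Lambda_{ti}$. Under (R), let $\Pi_t$ be the identity, and note that $\varphi(x)=\int_0^1\varphi''(z)(x-z)_+dz$. The quoted price of $\Pi_t\varphi$ is

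$$\pi_t(w)\stackrel{\rm def}{=}\sum_ia_{ti}Y_{ti}\ \text{ under (G)},\qquad\pi_t(w)\stackrel{\rm def}{=}\frac1m\sum_i\varphi''(Z_{ti})Y_{ti}\ \text{ under (R)}.$$

For any continuous $w$, put

$$\chi_t=\Pi_t\chi,\qquad w_t=\Pi_t\{\chi\,w(\cdot,\xi_t)\}/\chi_t,\qquad d\mu_t=\chi_t\,dP_t,$$

with $w_t=w(\cdot,\xi_t)$ where $\chi_t=0$. Then $\chi_t=1$ on $I$. Each $w_t(x)$ is a convex combination of values of $w$, with weights that do not depend on $w$. The pricing error

$$e_t(w)\stackrel{\rm def}{=}\pi_t(w)-\int w_tK_t\,d\mu_t$$

is linear in $w$ and has mean zero given $\mathcal G_t$. Let $\hat P_t(g)$ be the average of $g$ over the returns of date $t$. Our criterion is

$$\Gamma(w)\stackrel{\rm def}{=}\frac1T\sum_{t=1}^T\pi_t(w)\,\hat P_t(\chi_t/w_t).\tag{2.3}$$

Apart from the cutoff, $-\Gamma$ is the realized utility of an investor with relative risk aversion two who spends one unit on the payoff $w$ at each date. No other power utility is linear in the quoted price.

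Let $(\psi_{jk})_{j\ge0}$ be the tensor product wavelets on $[0,1]^D$ of Cohen et al. (1993), of integer regularity $q>\max(\bar s,2)$. We include the scaling functions in level $0$ and rescale all elements to have supremum norm of order one. We use the following standard properties (Giné and Nickl, 2016, Section 4.3).

**(W1)** Level $j$ has at most $C2^{jD}$ elements, and $\|\sum_k\beta_k\psi_{jk}\|_{C^l}\le C2^{jl}\max_k|\beta_k|$ for $0\le l\le q$. The span of level $0$ contains the constants.

**(W2)** The coefficients of a function $g$ satisfy $|\beta_{jk}|\le C\|g\|_\infty$, and $|\beta_{jk}|\le C\|g\|_s2^{-js}$ for $0<s\le\bar s$. If $\|g\|_s<\infty$, the expansion converges uniformly to $g$.

Choose $L_1\ge1$, depending only on $B,L,d,\bar s$, so that the coefficients of $K^{-1/2}$ are at most $L_12^{-js}$ in absolute value whenever $B^{-1}\le K\le B$, $\|K\|_s\le L$ and $s\le\bar s$. Let $\mathcal W$ be the set of finite wavelet sums with values in $[(2B)^{-1},2B]$. For $\gamma=(J,\alpha)$ with $J\in\mathbb N$ and $0\le\alpha\le\bar s$, define

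$$W_\gamma=\Big\{\sum_{j\le J}\sum_k\beta_{jk}\psi_{jk}\in\mathcal W:\ |\beta_{jk}|\le L_12^{-j\alpha}\Big\},$$

$$\mathrm{pen}(\gamma)=4^{-J\alpha}+\frac{2^{JD}}{nT}+\tau R_\gamma,\qquad R_\gamma=\sum_{j=0}^J2^{j(s_0-\alpha)}.$$

The set $W_\gamma$ is convex and compact and contains the constant one. Let $\hat w_\gamma\in W_\gamma$ be any measurable choice whose directional derivatives satisfy

$$\max_{v\in W_\gamma}\Gamma'(\hat w_\gamma)[\hat w_\gamma-v]\le(nT)^{-1}.\tag{2.4}$$

Every local minimizer qualifies, and (2.4) is the usual stopping rule of the Frank-Wolfe algorithm. Hence no global optimization is needed, although $\Gamma$ need not be convex. Finally, let $\mathcal A$ be the set of $\gamma$ with $1\le J\le\log_2(2nT)$ and $J\alpha$ an integer, and put

$$\hat\gamma=\operatorname*{argmin}_{\gamma\in\mathcal A}\{\Gamma(\hat w_\gamma)+\lambda\,\mathrm{pen}(\gamma)\},\qquad\hat w=\hat w_{\hat\gamma},\qquad\hat K_t=\hat w_t^{-2}.\tag{2.5}$$

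## 3 Main results

The minimax theorem is Theorem 3.2. Its upper bound follows from an oracle inequality that requires neither smoothness of the $K_t$ nor any relation between them. For $w,v\in\mathcal W$ define

$$\Delta(w)=\frac1T\sum_t\iint\{\nabla\log(w_tK_t^{1/2})\}^2d\mu_t\,d\mu_t,\qquad\Delta(w,v)=\frac1T\sum_t\iint\{\nabla\log(w_t/v_t)\}^2d\mu_t\,d\mu_t.$$

Both are squared distances in the same random seminorm, so their square roots obey the triangle inequality. Also $\mathcal L(\hat K)\le4\Delta(\hat w)$.

**Theorem 3.1.** *Assume (A1)–(A3) and design (G) or (R). There is $\lambda_0=\lambda_0(B,L,d,\bar s)$ such that for $\lambda\ge\lambda_0$ the estimator (2.5) satisfies*

$$\mathrm E\,\mathcal L(\hat K)\le C(1+\lambda)\min_{\gamma\in\mathcal A}\ \inf_{v\in W_\gamma}\{\mathrm E\,\Delta(v)+\mathrm{pen}(\gamma)\}.$$

PROOF. Fix $\gamma_0\in\mathcal A$ and a deterministic $v\in W_{\gamma_0}$. Put $S_0(w)=\Gamma(w)-\Gamma(v)$ and $S_1(w)=\Gamma'(w)[w-v]$. Since $\Gamma'(w)[w]=0$, we have for $i\in\{0,1\}$

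$$S_i(w)=\frac1T\sum_t\{A_t(w)\pi_t(w)-A_t^*(w)\pi_t(v)\},$$

where

$$A_t(w)=\hat P_t\big(\chi_tv_t^{\,i}/w_t^{\,i+1}\big),\qquad A_t^*(w)=\hat P_t\big(\chi_tv_t^{\,i-1}/w_t^{\,i}\big).$$

Define

$$k_t(x,y)=\Big\{\frac{v_t(x)}{w_t(x)}\Big\}^i\Big\{\frac{w_t(y)}{w_t(x)}-\frac{v_t(y)}{v_t(x)}\Big\}K_t(y),\qquad G_t(x)=\chi_t(x)\int k_t(x,y)\,d\mu_t(y).$$

Then $S_i=\bar S_i+M_i+U_i$ with

$$\bar S_i(w)=\frac1T\sum_t\iint k_t\,d\mu_t\,d\mu_t,\qquad M_i(w)=\frac1T\sum_t(\hat P_t-P_t)(G_t),$$

$$U_i(w)=\frac1T\sum_t\{A_t(w)e_t(w)-A_t^*(w)e_t(v)\}.$$

On $\mathcal W$, the quantities $A_t$, $A_t^*$ and $G_t(x)$ are bounded by $C$ and are $C$-Lipschitz in $w$ for the supremum norm.

**i Bounds for $\bar S_i$**

We drop the index $t$ inside integrands. Symmetrization in $(x,y)$ gives

$$\iint\frac{w(y)}{w(x)}K(y)\,d\mu\,d\mu=\iint\sqrt{K(x)K(y)}\,\cosh\{\nabla\log(wK^{1/2})\}\,d\mu\,d\mu.$$

On bounded sets $\cosh a-1$ is comparable to $a^2$. Hence

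$$c\Delta(w)-C\Delta(v)\le\bar S_0(w)\le C\Delta(w).\tag{3.1}$$

For $i=1$ we have $k(x,y)=v(x)v(y)K(y)\,\nabla(w/v)/w(x)^2$, and therefore

$$k(x,y)+k(y,x)=\frac{v(x)v(y)}{w(x)^2w(y)^2}\,\nabla(w/v)\,\nabla(w^2K).$$

Put $a=\nabla\log(w/v)$ and $b=\nabla\log(vK^{1/2})$. By the mean value theorem the right side equals $\omega\,a(a+b)$ with $c\le\omega(x,y)\le C$. This is at least $ca^2-Cb^2$, so

$$\bar S_1(w)\ge c\Delta(w,v)-C\Delta(v).\tag{3.2}$$

**ii Bounds for $M_i$**

Since $|k_t|\le C|\nabla\log(w_t/v_t)|$, the Cauchy-Schwarz inequality gives $T^{-1}\sum_tP_t(G_t^2)\le C\Delta(w,v)$. A centered variable $V$ with $|\theta V|\le1$ satisfies $\mathrm Ee^{\theta V}\le\exp(\theta^2\mathrm EV^2)$. Successive conditioning therefore yields

$$\mathrm E\exp\big[nT\{\theta M_i(w)-C\theta^2\Delta(w,v)\}\big]\le1,\qquad|\theta|\le c.$$

Let $\eta\in(0,1)$ and take $|\theta|$ to be a small multiple of $\eta$. Markov's inequality gives the first condition of Lemma 4.3 with $a=0$ and $\nu=C_\eta/(nT)$. The Azuma-Hoeffding inequality gives the second. Thus for each $\gamma=(J,\alpha)$, with probability at least $1-Ce^{-u}$,

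$$|M_i(w)|\le\eta\Delta(w,v)+C_\eta\Big\{4^{-J\alpha}+\frac{2^{JD}+u}{nT}\Big\}\quad\text{for all }w\in W_\gamma.\tag{3.3}$$

Replacing $u$ by $u+2^J$ makes this simultaneous over $\mathcal A$, because $\sum_J(\bar sJ+1)\exp(-2^J)\le C$.

**iii Bounds for $U_i$**

If $w\in W_\gamma$, then $w$ and $v$ belong to the set $\mathcal W(R)$ of Lemma 4.4 with $R=L_1(R_\gamma+R_{\gamma_0})$. By that lemma, with probability at least $1-Ce^{-u}$,

$$|U_i(w)|\le C\tau(R_\gamma+R_{\gamma_0}+u^{s_0/D})\quad\text{for all }\gamma\in\mathcal A,\ w\in W_\gamma.$$

Combine this with (3.3) and integrate the tail bounds. We obtain a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le C_\eta\{\tau+(nT)^{-1}\}\le C_\eta\,\mathrm{pen}(\gamma_0)$ such that

$$|S_i(w)-\bar S_i(w)|\le\eta\Delta(w,v)+C_\eta\{\mathrm{pen}(\gamma)+\mathrm{pen}(\gamma_0)\}+\Xi\tag{3.4}$$

for $i\in\{0,1\}$, all $\gamma\in\mathcal A$ and all $w\in W_\gamma$.

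**iv Conclusion**

Fix $\eta$ below a quarter of the constants $c$ in (3.1) and (3.2). Put $F=\Delta(v)+\mathrm{pen}(\gamma_0)+\Xi$ and $\tilde w=\hat w_{\gamma_0}$. By (2.4), $S_1(\tilde w)\le(nT)^{-1}$, so (3.2) and (3.4) give $\Delta(\tilde w,v)\le CF$. Hence $\Delta(\tilde w)\le CF$, and $S_0(\tilde w)\le CF$ by (3.1) and (3.4). The definition of $\hat\gamma$ now implies

$$S_0(\hat w)+\lambda\,\mathrm{pen}(\hat\gamma)\le(C+\lambda)F.$$

On the other hand, (3.1), (3.4) and $\Delta(\hat w,v)\le2\Delta(\hat w)+2\Delta(v)$ give

$$S_0(\hat w)\ge(c/2)\Delta(\hat w)-C_\eta\,\mathrm{pen}(\hat\gamma)-CF.$$

For $\lambda\ge\lambda_0=C_\eta$ it follows that $\Delta(\hat w)\le C(1+\lambda)F$. Taking expectations completes the proof. $\square$

**Theorem 3.2.** *Consider design (G) or (R), let $0<s\le\bar s$, and let $\rho(s)$ be given by (1.1).*

*(a) The estimator (2.5) with $\lambda=\lambda_0$, which does not depend on $s$, satisfies*

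$$\sup_{\mathcal P(s)}\mathrm E\,\mathcal L(\hat K)\le C\rho(s)\qquad\text{if }s\ne s_0.$$

*If $s=s_0$, the bound is $C\{\rho(s)+\tau\log_+(1/\tau)\}$.*

*(b) If $d=0$ or $n=1$, every estimator $\tilde K$ satisfies*

$$\sup_{\mathcal P(s)}\mathrm E\,\mathcal L(\tilde K)\ge c\rho(s).$$

*For $d=0$ this remains true when $(P_t,Q_t)$ is required to be deterministic and constant in time.*

PROOF. Put

$$H=\min\{(nT)^{1/(2s+D)},\ \tau^{-1/(s+s_0)}\}.\tag{3.5}$$

Then $H^{-2s}$ is the larger of the first two summands in (1.1).

**i Upper bound**

The loss of $\hat K$ is bounded, so we may assume that $H$ exceeds a large constant. Take $J=\lfloor\log_2H\rfloor$, $\alpha=\lfloor Js\rfloor/J$ and $\gamma=(J,\alpha)\in\mathcal A$. For $j\le J$ we have $2^{-js}\le2^{-j\alpha}\le2\cdot2^{-js}$. Hence

$$\mathrm{pen}(\gamma)\le CH^{-2s}+2\tau\sum_{j\le J}2^{j(s_0-s)}.$$

If $s<s_0$, the last term is at most $C\tau H^{s_0-s}\le CH^{-2s}$. It is at most $C\tau$ if $s>s_0$, and at most $C\tau\log(1/\tau)$ if $s=s_0$.

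Let $w^*=K^{-1/2}$ and let $v$ be its expansion up to level $J$. Then $\|v-w^*\|_\infty\le C2^{-Js}$, so $v\in W_\gamma$ for large $H$. Write $g=w^*(\cdot,\xi_t)$. The factors $\kappa_t$ cancel in $\Delta(v)$, and thus

$$\Delta(v)\le C4^{-Js}+C\max_t\|\chi_t(w_t^*-g)^2\|_\infty.$$

Under (R) the last term vanishes. Under (G) we have $|\Pi_tg-g|\le C\delta^{\min(s,2)}$ on $[0,1]$. Let $x=(1-\vartheta)z+\vartheta z'$ lie between adjacent strikes $z,z'$. At this point

$$\chi_t(w_t^*-\Pi_tg)=\vartheta(1-\vartheta)\,\nabla\chi(z,z')\,\nabla g(z,z'),\qquad\chi_t\ge\vartheta(1-\vartheta)\{\chi(z)+\chi(z')\}.$$

Since $(\nabla\chi)^2\le2\{\chi(z)+\chi(z')\}(\nabla\chi_0)^2$, we obtain

$$\chi_t(w_t^*-\Pi_tg)^2\le(\nabla\chi_0)^2(\nabla g)^2\le C\delta^{2+2\min(s,1)}.$$

Altogether

$$\Delta(v)\le C\{H^{-2s}+\delta^{2\min(s,2)}\},\tag{3.6}$$

and (a) follows from Theorem 3.1.

In the remaining parts, $(P_t,Q_t,\xi_t)$ are deterministic and the errors are i.i.d. $\mathrm N(0,\sigma^2)$. Under (G) we use equidistant strikes with spacing $\delta'=1/\lceil1/\delta\rceil$, of which there are at most $2/\delta$. In both designs, the laws of the quotes under two models with call price functions $f_t,\tilde f_t$ satisfy

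$$\mathrm{KL}\le\tau^{-2}\max_t\|f_t-\tilde f_t\|_\infty^2.\tag{3.7}$$

Fix a nonzero $b\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $|b|\le1$ and $\int b(x)\,dx=\int xb(x)\,dx=0$.

**ii Lower bound $\min(1,H^{-2s})$**

Let $N=\max(8,\lceil H\rceil)$ and suppose first that $N^d\le T$. Divide $[0,1]^d$ into $N^d$ equal cubes and let $\xi_t$ cycle through their centers. Each center is used at least $T/(2N^d)$ times. Let $b_0$ be smooth and supported in $(0,1)^d$, with $0\le b_0\le1$ and value one at the center; for $d=0$ put $b_0=1$. For $\omega\in\{0,1\}^{N^D}$ and $a=c_1N^{-s}$, define

$$g_\omega(x,\xi)=a\sum_{k=0}^{N-1}\ \sum_{l\in\{0,\dots,N-1\}^d}\omega_{kl}\,b\{2N(x-1/4)-k\}\,b_0(N\xi-l).$$

Then $\|g_\omega\|_s\le Cc_1$, so the following models belong to $\mathcal P(s)$ for small $c_1$.

If $H=(nT)^{1/(2s+D)}$, let $Q_t$ be uniform on $[0,1]$ and let $P_t$ have density $1+g_\omega(\cdot,\xi_t)$, so that $K=1/(1+g_\omega)$. The law of the quotes does not depend on $\omega$. The divergence from the model $\omega=0$ is at most $nTa^2\le c_1^2N^D$.

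Otherwise, let $P_t$ be uniform on $[0,1]$ and $K=1+g_\omega$. The law of the returns does not depend on $\omega$. Because $b$ has two vanishing moments, only the bump containing $z$ affects $f_t(z)$, and it does so by at most $CaN^{-2}$. By (3.7), the divergence is at most $Ca^2N^{-4}\tau^{-2}\le Cc_1^2N^D$.

In both cases $P_t$ has density at least $1/2$. Hence $4\mathcal L$ dominates the squared semi-distance obtained from (2.2) on replacing $P_t$ by Lebesgue measure. The function $F=g_\omega-g_{\omega'}$ has integral zero over $I$ for each $\xi$, so $\iint_{I\times I}(\nabla F)^2=\int_IF^2$. It differs from $\log(1+g_\omega)-\log(1+g_{\omega'})$ by at most $Ca|F|$. If $\omega$ and $\omega'$ differ in at least $N^D/8$ places and $c_1$ is small, their squared semi-distance is therefore at least

$$\frac cT\sum_t\int_IF(x,\xi_t)^2dx\ge ca^2.$$

Lemma 4.5 gives the lower bound $cN^{-2s}\ge c\min(1,H^{-2s})$.

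The condition $N^d\le T$ always holds for $d=0$. For $n=1$ we have $N\le9T^{1/(2s+D)}$, so it holds once $T\ge T_0(s,d)$. For $n=1$ and $T<T_0$, the construction for $d=0$ gives a lower bound of constant order, which suffices.

**iii Lower bound $\min(1,\tau)$**

Let $P'$ and $P''$ be any laws on $[1/4,3/8]$ and $[5/8,3/4]$, respectively. Put $p=\min(\tau,1/2)$ and $P_t=(1-p)P'+pP''$. Fix a smooth $g:[0,1]\to[0,1]$ that equals zero on the first interval and one on the second. For a small constant $a>0$, compare

$$K_t=1\qquad\text{with}\qquad K_t=(1+ag)/(1+ap).$$

The returns have the same law in both models. The risk-neutral weight of $P''$ changes by at most $ap$, and so does every call price. By (3.7), the divergence is at most $a^2\le1$. The squared distance in (2.2) is $2p(1-p)\log^2(1+a)\ge cp$, and Lemma 4.5 applies.

**iv Lower bound $\delta^{2\min(s,2)}$**

Only (G) needs consideration. Let $P_t=P$ be uniform on a grid cell $[z,z+\delta']\subset I$. For a small constant $a>0$, put

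$$g(x)=\begin{cases}a\,\delta'^{\,s}\,b\{(x-z)/\delta'\},&s\le2,\\ a\{(x-z)^2-\delta'(x-z)+\delta'^2/6\},&s>2.\end{cases}$$

Then $\|g\|_s\le Ca$ and $\int g\,dP=\int xg\,dP=0$. Every quoted payoff is affine on the cell, so the kernels $1$ and $1+g$ generate the same law of the data. Their squared distance is at least $c\operatorname{Var}_P(g)\ge c\delta^{2\min(s,2)}$, and Lemma 4.5 applies again.

The largest of the bounds in parts ii–iv is at least $c\rho(s)$. For $d=0$, all the models used are constant in time. $\square$

Part iii uses a state of probability $\tau$. The next theorem shows that the transition at $s_0$ is due to thin physical distributions and not to their dynamics. For $d=0$, let $\mathcal P_+(s)$ be the subclass of $\mathcal P(s)$ in which every $P_t$ dominates $B^{-1}$ times Lebesgue measure on $[0,1]$.

**Theorem 3.3.** *Let $d=0$ and $0<s\le\bar s$, and put $\rho_+(s)=\min\{1,(nT)^{-2s/(2s+1)}+\tau^{4s/(2s+5)}\}$. Under design (G) or (R),*

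$$c\rho_+(s)\le\inf_{\tilde K}\sup_{\mathcal P_+(s)}\mathrm E\,\mathcal L(\tilde K)\le C\{\rho_+(s)+\delta^{2\min(s,2)}\}.$$

*In particular, under (R) the minimax rate is $\rho_+(s)$ for every such $s$.*

PROOF. The models in part ii of the last proof belong to $\mathcal P_+(s)$, which gives the lower bound. For $s\le2$, the upper bound follows from Theorem 3.2(a).

Let $s>2$. As before, we may assume that $H$ is large. Take $J$ and $v$ from part i of the last proof, put $\gamma=(J,s)$, and estimate $K_t$ by $(\hat w_\gamma)_t^{-2}$. Bounds (3.2), (3.3) and (3.6) remain valid. We sharpen the bound for $U_1$.

By (W1), $W_\gamma$ is bounded in $C^2$ uniformly in $J$. Fix $w\in W_\gamma$, let $\vartheta$ minimize $\|\chi(w-\vartheta v)\|_2$, and put $g=w-\vartheta v$. The number $\vartheta$ is a weighted average of $w/v$, so it is bounded.

Let $\vartheta_t$ be the average of $w_t/v_t$ with respect to $\chi_t(x)\,dx$. By the lower bound on $P_t$, the $t$-th double integral in $\Delta(w,v)$ is at least

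$$c\int\chi_t(w_t-\vartheta_tv_t)^2dx\ge c\,\|\Pi_t\{\chi(w-\vartheta_tv)\}\|_2^2.$$

Removing $\Pi_t$ changes the last function by at most $C\delta^2$. By the choice of $\vartheta$,

$$\|\chi g\|_2^2\le C\{\Delta(w,v)+\delta^4\}.\tag{3.8}$$

Next, (W1) gives $\|(\chi g)^{(q)}\|_2\le C2^{J(q-s)}$. Plancherel's identity and the inequality $\omega^2\le4^J+2^{-J(q-2)}|\omega|^q$ yield

$$\|(\chi g)''\|_2\le4^J\{\|\chi g\|_2+C2^{-Js}\}.\tag{3.9}$$

We have $U_1(w)=T^{-1}\sum_te_t(h^{(t)})$, where

$$h^{(t)}=A_t(w)w-A_t^*(w)v=A_t(w)g-\hat P_t\{\Pi_t(\chi g)/w_t^2\}\,v.$$

Since $\|\Pi_t(\chi g)\|_\infty\le\|\chi g\|_\infty\le\|(\chi g)''\|_2$, it follows that $\|(\chi h^{(t)})''\|_2\le C\|(\chi g)''\|_2$. Also $\|(\chi h^{(t)})''\|_\infty\le C$. Lemma 4.1(b) and (3.9) give

$$\log\mathrm E\exp\{\theta U_1(w)\}\le C\theta^2\tau^216^J\{\|\chi g\|_2^2+4^{-Js}\},\qquad|\theta|\tau^2\le c.$$

Take $|\theta|$ to be a small multiple of $\eta/(\tau^216^J)$ and use (3.8). Then $U_1$ satisfies the first condition of Lemma 4.3 with $a=C(\delta^4+4^{-Js})$ and $\nu=C_\eta\tau^216^J$. By (W1) and (W2), replacing $w$ by $w'\in W_\gamma$ changes $h^{(t)}$ by at most $C4^J\|w-w'\|_\infty$ in $C^2$. Hence Lemma 4.1(c) gives the second condition.

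Combine the conclusion of Lemma 4.3 with (2.4), (3.2), (3.3) and (3.6), take $\eta$ small, and integrate the tail bounds. This gives

$$\mathrm E\,\Delta(\hat w_\gamma)\le C\Big\{H^{-2s}+\delta^4+\frac{2^J}{nT}+\tau^22^{5J}\Big\}\le C(H^{-2s}+\delta^4).\qquad\square$$

## 4 Auxiliary results

**Lemma 4.1.** *Let $g\in C^2([0,1]^D)$ be $\mathcal G_t$-measurable and put $\varphi=\chi\,g(\cdot,\xi_t)$.*

*(a) For all real $\theta$, $\ \log\mathrm E[\exp\{\theta e_t(g)\}\mid\mathcal G_t]\le C\theta^2T\tau^2\|\varphi''\|_\infty^2$.*

*(b) If $|\theta|T\tau^2\|\varphi''\|_\infty\le1$, the bound in (a) holds with $\|\varphi''\|_2$ in place of $\|\varphi''\|_\infty$.*

*(c) If each $g^{(t)}$ is $\mathcal G_t$-measurable and $\|g^{(t)}\|_{C^2}\le a$ for a constant $a$, then*

$$\mathrm P\Big\{\Big|T^{-1}\sum_te_t(g^{(t)})\Big|>Ca\tau\sqrt u\Big\}\le2e^{-u},\qquad u>0.$$

PROOF. Under (G), $e_t(g)=\sum_ia_{ti}\varepsilon_{ti}$. By the Cauchy-Schwarz inequality, $a_{ti}^2\le\delta\int(\varphi'')^2\Lambda_{ti}$. Hence $\sum_ia_{ti}^2\le\delta\|\varphi''\|_2^2$, and (a) and (b) follow from (A3).

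Under (R), let $Z$ be uniform on $[0,1]$ and $V=\theta\varphi''(Z)f_t(Z)/m$. Conditioning first on the strikes bounds the conditional expectation by

$$\Big[\mathrm E_Z\exp\Big\{V-\mathrm E_ZV+\frac{\theta^2\sigma^2\varphi''(Z)^2}{2m^2}\Big\}\Big]^m.$$

Here $0\le f_t\le B$, $\sigma\ge1$ and $T\tau^2=\sigma^2/m$. Hoeffding's lemma gives (a). Under the condition in (b), the exponent is bounded by a constant, and the inequality $e^y\le1+y+Cy^2$ for bounded $y$ gives (b).

Part (c) follows from (a) by successive conditioning and the Chernoff bound. $\square$

**Lemma 4.2.** *Let $a>0$, $0\le\alpha\le\max(\bar s,s_0)$, and let $J,l\ge0$ be integers. The functions $\sum_{j\le J}\sum_k\beta_{jk}\psi_{jk}$ with $|\beta_{jk}|\le a2^{-j\alpha}$ can be covered by $\exp\{C2^{JD}(1+l)\}$ supremum norm balls of radius $a2^{-J\alpha-l}$.*

PROOF. Round the coefficients of level $j$ to multiples of $ca2^{-J\alpha-l-(J-j)}$. For small $c$, (W1) bounds the total error by the stated radius. The logarithm of the number of outcomes is at most $C\sum_{j\le J}2^{jD}(1+l+J-j)\le C2^{JD}(1+l)$. $\square$

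**Lemma 4.3.** *Let $\gamma=(J,\alpha)$ and $v\in\mathcal W$, and let $M$ be a process on $W_\gamma$ with continuous paths. Suppose that for constants $\eta\in(0,1)$, $a\ge0$, $\nu>0$ and all $w,w'\in W_\gamma$, $u>0$,*

$$\mathrm P\{|M(w)|>\eta\Delta(w,v)/2+a+\nu u\}\le2e^{-u},$$

$$\mathrm P\{|M(w)-M(w')|>\|w-w'\|_\infty\sqrt{\nu u}\}\le2e^{-u}.$$

*Then with probability at least $1-Ce^{-u}$,*

$$|M(w)|\le\eta\Delta(w,v)+a+C\{4^{-J\alpha}+\nu(2^{JD}+u)\}\quad\text{for all }w\in W_\gamma.$$

PROOF. Put $h=2^{-J\alpha}$. Lemma 4.2 provides nets $\mathcal N_l\subset W_\gamma$ of radius $Ch2^{-l}$ with $\log|\mathcal N_l|\le C2^{JD}(1+l)$. Let $w^{(l)}$ be a point of $\mathcal N_l$ nearest to $w$, and let $C'$ be a large constant.

Apply the first condition on $\mathcal N_0$ at level $u+C'2^{JD}$, and the second on $\mathcal N_l\times\mathcal N_{l-1}$ at level $u+C'2^{JD}(1+l)$. Outside an event of probability $Ce^{-u}$, all $w$ satisfy

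$$|M(w^{(0)})|\le\eta\Delta(w^{(0)},v)/2+a+\nu(u+C'2^{JD}),$$

$$|M(w)-M(w^{(0)})|\le C\sum_{l\ge1}h2^{-l}\sqrt{\nu\{u+2^{JD}(1+l)\}}\le C\{h^2+\nu(2^{JD}+u)\}.$$

Finally, $\Delta(w^{(0)},v)\le2\Delta(w,v)+Ch^2$. $\square$

The next lemma is the source of the critical index $s_0$ in the upper bound.

**Lemma 4.4.** *For $R\ge1$, let $\mathcal W(R)$ be the set of $w\in\mathcal W$ with $\sum_j2^{js_0}\max_k|\beta_{jk}|\le R$. Let $A_t(w)$, $w\in\mathcal W$, be $\mathcal G_t$-measurable, bounded by $C$, and $C$-Lipschitz in $w$ for the supremum norm. Then with probability at least $1-Ce^{-u}$,*

$$\Big|\frac1T\sum_tA_t(w)e_t(v)\Big|\le C\tau(R+u^{s_0/D})\quad\text{for all }R\ge1\text{ and }w,v\in\mathcal W(R).$$

PROOF. It suffices to consider $R=2^l$ with $l\ge0$ an integer. We use the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). It states that if $\mathrm P\{|V(w)-V(w')|>a\|w-w'\|_\infty\sqrt u\}\le2e^{-u}$ for all $w,w',u$, then with probability at least $1-2e^{-u}$ the oscillation of $V$ is at most

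$$Ca\Big\{\int_0^{\rm diam}\sqrt{\log N(\epsilon)}\,d\epsilon+{\rm diam}\,\sqrt u\Big\}.$$

Here $N(\epsilon)$ and ${\rm diam}$ are the covering number and the diameter of the index set.

The diameter of $\mathcal W(R)$ is at most $2B$. Truncating at a level $J$ with $R2^{-Js_0}$ of order $\epsilon$ and applying Lemma 4.2 gives $\log N(\epsilon)\le C(R/\epsilon)^{D/s_0}$. Since $D<2s_0$, the entropy integral is at most $CR^{D/(2s_0)}$.

Fix a level $j$ and a choice of signs, and let $g=\sum_k\pm\psi_{jk}$. Then $\|g\|_{C^2}\le C4^j$. Lemma 4.1(c) controls both the increments and any single value of the process $T^{-1}\sum_tA_t(w)e_t(g)$. Hence, with probability at least $1-4e^{-u'}$,

$$\sup_{w\in\mathcal W(R)}\Big|\frac1T\sum_tA_t(w)e_t(g)\Big|\le C\tau4^j\{R^{D/(2s_0)}+\sqrt{u'}\}.$$

Take $u'=u+C'2^{jD}+l$ with $C'$ large. A union bound over the signs, $j$ and $l$ shows that all these inequalities hold with probability at least $1-Ce^{-u}$. Note that $\sqrt l\le CR^{D/(2s_0)}$.

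Now let $v\in\mathcal W(R)$ and let $b_j$ be its largest absolute coefficient at level $j$. That level of $v$ is $b_j$ times a convex combination of the functions $g$. On the event just constructed, linearity of $e_t$ gives

$$\Big|\frac1T\sum_tA_t(w)e_t(v)\Big|\le C\tau\sum_j4^jb_j\{2^{jD/2}+R^{D/(2s_0)}+\sqrt u\}.$$

We have $\sum_j4^j2^{jD/2}b_j\le R$. By (W2) and $s_0>2$,

$$\sum_j4^jb_j\le C\sum_j4^j\min(1,R2^{-js_0})\le CR^{2/s_0}.$$

Since $2/s_0+D/(2s_0)=1$, the bound becomes $C\tau(R+R^{2/s_0}\sqrt u)$. Young's inequality gives $R^{2/s_0}\sqrt u\le R+u^{s_0/D}$. $\square$

**Lemma 4.5.** *Let $\mathbb P_0,\dots,\mathbb P_M$ be laws whose parameters are at least $a$ apart in a semi-distance. Suppose that either $M=1$ and $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le1$, or $M\ge2$ and $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le(\log M)/10$ for all $j$. Then every estimator has mean squared distance at least $ca^2$ under one of these laws, with an absolute constant $c$.*

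*Moreover, for $N\ge8$ there is a subset of $\{0,1\}^N$, consisting of the origin and at least $2^{N/8}$ further points, whose mutual Hamming distances are at least $N/8$.*

For proofs, see Theorems 2.2 and 2.5 and Lemma 2.9 of Tsybakov (2009).

## 5 Conclusions

Under (A1)–(A3), a smooth pricing kernel can be estimated without estimating either of the two distributions that define it and without restricting their evolution. For $d=0$ or $n=1$, and away from the critical smoothness, the minimax rate is (1.1). Its four terms correspond to the sampling of returns, the differentiation of noisy prices, rare states, and the spacing of strikes.

Some questions remain. We have not decided whether the logarithm at $s=(5+d)/2$ is necessary, or whether the grid term in Theorem 3.3 is sharp. The adaptive estimator uses the bounds $B$, $L$, $\bar s$ and $\sigma$, and the faster rate of Theorem 3.3 is obtained with known $s$. The loss refers to the observed dates, so forecasting under arbitrary dynamics is a separate problem.
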